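# The largest random $F$-graph inside a random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandi, Gamarnik and Zhu study monochromatic copies of a strictly 1-balanced graph $F$ through a coupling that places inside $\mathbb G(n,p)$ a family of copies of $F$, chosen independently with probability $q\sim p^{e(F)}$. We determine how far such couplings can go. For every fixed $F$, and $p=cn^{-\alpha}$ above the threshold for containing $F$, we find the asymptotically largest possible $q$ for all but finitely many exponents $\alpha$. For strictly 1-balanced $F$, at and slightly above $p=n^{-1/d_1(F)}$, one can take $q\sim p^{e(F)}$ if and only if no two non-adjacent vertices disconnect $F$. In particular, the coupling theorem of Burghart, Heckel, Kaufmann, Müller and Pasch is false as stated: for cycles of length at least four, the best constant is $1/\sqrt3$ or $1/\sqrt2$. The approximate coupling needed for monochromatic subgraphs remains valid, and we find its exact range of exponents.

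## 1. Introduction

The copies of a fixed graph $F$ in the random graph $\mathbb G(n,p)$ are dependent. One way around this is to find a large independent family among them. Riordan [11] used such a coupling to transfer Kahn's solution of Shamir's problem [9] to clique factors. Dandi, Gamarnik and Zhu [4] use one to study $\mathrm{MinM}(\mathbb G(n,p),F)$, the least number of monochromatic copies of $F$ in a two-coloring of the vertices. We ask how dense the independent family can be.

All graphs are identified with their edge sets, so they have no isolated vertices. We write $|A|$ and $v(A)$ for the numbers of edges and vertices of $A$. Fix $F$ with $r$ vertices and $s\ge2$ edges. The *random $F$-graph* $\mathbb H_F(n,q)$ contains each copy of $F$ in $K_n$ independently with probability $q$. Its members are called *$F$-edges*, and their union is denoted by $\partial\mathbb H_F(n,q)$.

For two sequences of random graphs, write $\Gamma\preceq\Gamma'$ if they can be coupled so that $\Gamma\subseteq\Gamma'$ with high probability (whp). We say that $\mathbb H_F(n,q)$ *embeds* in $\mathbb G(n,p)$ if $\partial\mathbb H_F(n,q)\preceq\mathbb G(n,p)$. Allowing a permutation of the vertices, as in [4], gives the same notion, since both objects can then be relabeled by a common uniform permutation.

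Let $d_1(A)=|A|/(v(A)-1)$. The graph $F$ is *strictly 1-balanced* if $d_1(A)<d_1(F)$ whenever $\emptyset\ne A\subsetneq F$. For such $F$ and $p\le n^{-1/d_1(F)+\varepsilon}$, Riordan [11] obtained an embedding with $q\sim ap^s$ for some constant $a>0$. He obtained $a=1$ for a class of 3-connected graphs that includes $K_r$ for $r\ge4$, and Heckel [7] did so for triangles. Burghart, Heckel, Kaufmann, Müller and Pasch [2, Theorem 1.6] state that $q=(1-n^{-\delta})p^s$ is possible for every strictly 1-balanced $F$. This is the result quoted as Proposition 2.3 of [4]. Related comparisons are due to Rybarczyk [12], for random intersection graphs, and to Morris and Riordan [10], for the law of the set of cliques.

We first identify the best constant in this range.

**Theorem 1.1.** *Let $F$ be strictly 1-balanced. There are $\varepsilon,\delta>0$ and $\theta_F\in(0,1]$ such that the following hold for $p\le n^{-1/d_1(F)+\varepsilon}$.*

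*(i) If $q\le(1-n^{-\delta})\theta_Fp^s$, then $\mathbb H_F(n,q)$ embeds in $\mathbb G(n,p)$.*

*(ii) If $p\ge cn^{-1/d_1(F)}$ and $q\ge\theta p^s$ for constants $c>0$ and $\theta>\theta_F$, then it does not.*

*(iii) If deleting some two non-adjacent vertices disconnects $F$, then $\theta_F\le1/\sqrt2$. Otherwise $\theta_F=1$. Moreover, for $\ell\ge4$ and $t\ge2$,*
$$
\theta_{C_\ell}=\begin{cases}1/\sqrt3,&\ell\text{ even},\\ 1/\sqrt2,&\ell\text{ odd},\end{cases}
\qquad\qquad
\theta_{K_{2,t}}\le\left(\frac12\binom{2t}{t}\right)^{-1/2}.
$$

Thus the statement in [2] holds exactly when $F$ has no non-adjacent separating pair, and in general the loss can be exponential in $r$. The proof of [2, Proposition 4.4] matches cyclic arrangements of $F$-edges bijectively with their unions, but different arrangements can have the same union. Our examples do not contradict the sharp threshold for $F$-factors stated in [2], although its proof there uses the coupling.

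Our main result covers all graphs $F$ and much larger $p$. For $\alpha>0$ put
$$\sigma(A)=v(A)-\alpha|A|.$$
Call $\alpha$ *admissible* if $\sigma(A)>0$ for all nonempty $A\subseteq F$. This says that $n^{-\alpha}$ lies above the threshold for containing $F$. Following the terminology of [8], a nonempty subgraph of $F$ that minimizes $\sigma$ is *leading*. An admissible $\alpha$ is *regular* if all leading subgraphs have the same number $s_0$ of edges, and hence the same number $r_0$ of vertices. All but finitely many admissible exponents are regular.

For regular $\alpha$, a *tile* is a graph isomorphic to a leading subgraph. Its weight is $a(X)=\mathrm{emb}(X,F)/\mathrm{aut}(F)$, where $\mathrm{emb}$ counts injective homomorphisms and $\mathrm{aut}$ counts automorphisms. A graph $J$ is *$\alpha$-sparse* if $\sigma(A)\ge0$ for all $A\subseteq J$. Define
$$
Z(J)=\sum_{\mathcal D}\prod_{X\in\mathcal D}a(X),\qquad
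\theta^*(F,\alpha)=\inf_J Z(J)^{-s_0/|J|}. \tag{1.1}
$$
Here $\mathcal D$ ranges over the partitions of the edges of $J$ into tiles, and the infimum is over nonempty $\alpha$-sparse $J$ with $Z(J)>0$.

**Theorem 1.2.** *Let $\alpha$ be regular for $F$, let $c>0$, and let $p=cn^{-\alpha}$. The infimum in (1.1) is attained. Put*
$$q^*=\theta^*(F,\alpha)\,n^{r_0-r}p^{s_0}.$$

*(i) There is $\delta>0$ such that $\mathbb H_F(n,q)$ embeds in $\mathbb G(n,p)$ whenever $q\le(1-n^{-\delta})q^*$.*

*(ii) If $q\ge(1+\varepsilon)q^*$ for a constant $\varepsilon>0$, then it does not.*

So the only obstruction is that some fixed graph has too many copies in $\partial\mathbb H_F(n,q)$. Lemma 2.5 bounds the size of that graph, which makes $\theta^*$ a finite computation. When $F$ itself is leading, $Z(J)$ is the number of partitions of $J$ into copies of $F$. When single edges are leading, $q^*=\mathrm{aut}(F)p/(2sn^{r-2})$, and the embedded $F$-edges can cover almost all of $\mathbb G(n,p)$. Example 5.1 shows that regularity cannot be dropped.

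The reduction in [4] uses the coupling only through an approximate form, Corollary 2.4 there. We prove that form directly and find its exact range. Let $\Delta$ be the number of copies of $F$ that are either $F$-edges of $\mathbb H_F(n,p^s)$ or subgraphs of $\mathbb G(n,p)$, but not both.

**Proposition 1.3.** *Let $\alpha$ be admissible, let $c>0$, and let $p=cn^{-\alpha}$.*

*(i) If $F$ is its only leading subgraph, there are $\gamma>0$ and a coupling with $\mathbb E\Delta=O(n^{r-\gamma}p^s)$.*

*(ii) Otherwise, there is no coupling in which $\mathbb G(n,p)$ whp contains all but $o(n^rp^s)$ of the $F$-edges of $\mathbb H_F(n,p^s)$.*

In the setting of [4], part (i) gives $\mathbb E\Delta=O(n^{1-\gamma})$. The values of $\mathrm{MinM}$ in the two models differ by at most $\Delta$, so that reduction is unaffected.

Together, Theorem 1.2 and Proposition 1.3 determine every admissible exponent at which some $q\sim p^s$ is possible. This happens exactly when $F$ is its only leading subgraph and no $\alpha$-sparse graph has two partitions into copies of $F$.

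The couplings in [2, 7, 11] test the copies of $F$ one at a time. To prove Theorem 1.2 we instead split the $F$-edges into independent tiles. We then view both random graphs as one polymer model with two sets of activities, and interpolate between them. Solving a Poisson equation along an interpolation goes back to Moser (see [3]). Our commutation identity is of the kind used for spectral gaps in [1], and the comparison with unconstrained polymer dynamics comes from [5].

**Organization.** Section 2 gives the obstruction. Section 3 reduces the positive direction to independent tiles, and Section 4 compares their union with $\mathbb G(n,p)$. Theorem 1.2 is proved in Section 5, and the other two results in Section 6.

## 2. Obstruction from subgraph counts

In Sections 2–5, $\alpha$ is regular and $\theta^*=\theta^*(F,\alpha)$. Let $\sigma_0=r_0-\alpha s_0$. Fix $\gamma\in(0,\alpha]$ such that
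$$\sigma(A)\ge\sigma_0+\gamma\quad\text{for every nonempty non-leading }A\subseteq F, \tag{2.1}$$
and put $\eta=\gamma/(4s)$. By regularity, (2.1) applies to every nonempty proper subgraph of a tile. We also use the inequality
$$\sigma(A\cup A')+\sigma(A\cap A')\le\sigma(A)+\sigma(A'). \tag{2.2}$$
Throughout, $n$ is large.

**Example 2.1.** Let $F=C_4$, $p=n^{-3/4}$ and $q=\theta p^4$. The graph $K_{2,4}$ has three partitions into two 4-cycles. Its expected number of copies tends to $1/48$ in $\mathbb G(n,p)$, and is at least $3\theta^2/48-o(1)$ in $\partial\mathbb H_F(n,q)$. Lemma 2.3 turns this into the necessary condition $3\theta^2\le1$.

**Lemma 2.2.** *Let $Y$ be a random family of subgraphs of $K_n$ whose members are chosen independently. Suppose that $K\ge1$ and that $\sum_{C\supseteq A}\mathbb P(C\in Y)\le Kp^{|A|}$ for every nonempty $A$. Then, for every $J\subseteq K_n$,*
$$\mathbb P\Big(J\subseteq\bigcup Y\Big)\le(K|J|p)^{|J|}.$$

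*Proof.* If $J\subseteq\bigcup Y$, then $J$ has a partition whose parts lie in distinct members of $Y$. There are at most $|J|^{|J|}$ partitions. By independence, each has this property with probability at most $(Kp)^{|J|}$. ∎

**Lemma 2.3.** *Let $p\to0$ and $q=\theta n^{r_0-r}p^{s_0}$, with $\theta>0$ fixed. Let $J$ be a fixed nonempty graph with $\theta^{|J|/s_0}Z(J)>1$. Suppose that*
$$n^{r-v(A)}q=O(p^{|A|})\ \ (\emptyset\ne A\subseteq F),\qquad n^{v(A)}p^{|A|}=\Omega(1)\ \ (A\subseteq J). \tag{2.3}$$
*Then $H=\mathbb H_F(n,q)$ does not embed in $G=\mathbb G(n,p)$.*

*Proof.* Place $J$ in $K_n$. A tile $X\subseteq J$ lies in $(a(X)+o(1))n^{r-r_0}$ copies $B$ of $F$. All but an $O(1/n)$ fraction of these use no vertex of $J$ outside $X$. For such $B$ we have $B\cap J=X$, because leading subgraphs are induced.

For a partition $\mathcal D$ of $J$ into tiles, consider the event that the set of nonempty intersections $B\cap J$, $B\in H$, equals $\mathcal D$. These events are disjoint. The expected number of $F$-edges sharing an edge with $J$ is $O(n^{r-2}q)=o(1)$. So, by independence, the event for $\mathcal D$ has probability $(1+o(1))\prod_{X\in\mathcal D}\theta a(X)p^{s_0}$.

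Let $N(\cdot)$ count copies of $J$, and let $\mu=\mathbb EN(G)$. We have shown that
$$\mathbb EN(\partial H)\ge\big(\theta^{|J|/s_0}Z(J)-o(1)\big)\mu. \tag{2.4}$$
Lemma 2.2 applies to $H$ by (2.3). Summing over pairs of copies of $J$ gives
$$\mathbb EN(\partial H)^2=O\Big(\sum_{J_1,J_2}p^{|J_1\cup J_2|}\Big)=O\Big(\mu^2\sum_{A\subseteq J}n^{-v(A)}p^{-|A|}\Big)=O(\mu^2).$$
If $\partial H\subseteq G$ whp, the Cauchy–Schwarz inequality gives $\mathbb EN(\partial H)\le(1+o(1))\mu$. This contradicts (2.4). ∎

Next we show that only finitely many graphs matter in (1.1).

**Definition 2.4.** Two edges of a graph $\Gamma$ are *linked* if some tile contained in $\Gamma$ contains both. The classes of the equivalence relation generated by linking are the *clusters* of $\Gamma$. A nonempty graph with only one cluster is a *polymer*.

Every cluster is a polymer, and so is a single edge.

**Lemma 2.5.** *Let $L=1+s\lceil2/\gamma\rceil$.*

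*(a) If $C$ is a polymer and $\emptyset\ne A\subseteq C$, then $\sigma(C)\le\sigma(A)$.*

*(b) A polymer with more than $L$ edges has a subgraph $A$ with $|A|\le L$ and $\sigma(A)<0$.*

*(c) The infimum in (1.1) is attained by a polymer with at most $L$ edges.*

*Proof.* If $\emptyset\ne T\subsetneq C$, some tile $X\subseteq C$ shares an edge with $T$ without being contained in it. By (2.1) and (2.2), $\sigma(T\cup X)\le\sigma(T)-\gamma$. Repeating this step from $A$ proves (a). Taking $\lceil2/\gamma\rceil$ steps from a single edge proves (b).

For (c), note that $Z(J)$ is the product of $Z(C)$ over the clusters of $J$. The infimum may therefore be restricted to $\alpha$-sparse polymers. By (b), there are finitely many of these up to isomorphism. They include the tiles, for which $Z>0$. ∎

## 3. Reduction to independent tiles

We use the following finite form of Strassen's theorem [13]. Let $x,x'$ be random elements of a finite partially ordered set. If $\mathbb E\psi(x)\le\mathbb E\psi(x')+\xi$ for every increasing $\{0,1\}$-valued $\psi$, then there is a coupling with $\mathbb P(x\le x')\ge1-\xi$.

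Let $\mathcal X$ be the set of all tiles and all single edges in $K_n$.

**Proposition 3.1.** *Let $p=cn^{-\alpha}$ and $q=\theta n^{r_0-r}p^{s_0}$, where $\theta=\theta(n)$ is bounded. There is a random family $W\subseteq\mathcal X$, with members chosen independently, such that $\partial\mathbb H_F(n,q)\preceq\bigcup W$ and*
$$
\mathbb P(X\in W)\le\begin{cases}\big(\theta a(X)+O(n^{-\eta})\big)p^{s_0},&X\text{ a tile},\\ O(n^{-\eta}p),&\text{otherwise}.\end{cases}
$$

*Proof.* Distinct leading subgraphs of $F$ are edge-disjoint. Indeed, if two share an edge, (2.2) shows that their union and intersection are both leading, and regularity makes them equal. Hence each copy $B$ of $F$ has a partition $\Pi(B)\subseteq\mathcal X$ into its leading subgraphs and its remaining single edges. A union of two or more parts of $\Pi(B)$ is not leading. Fix an order on each $\Pi(B)$, and let $P(B,X)$ be the set of parts preceding $X$.

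Let $m_X$ count the copies $B$ with $X\in\Pi(B)$. Put
$$\epsilon=n^{-\eta},\qquad\nu=-\log(1-q),\qquad d_X=(1+\epsilon)\nu m_X+\epsilon p^{|X|}.$$
For $t\in[0,1]$, let $W_t$ contain each $X$ independently with probability
$$y_X=1-\exp(-\epsilon p^{|X|}-td_X).$$
For a tile, $m_X\le a(X)n^{r-r_0}$. For an edge that is not a tile, (2.1) gives $\nu m_X=O(n^{\sigma_0-2})=O(n^{-\gamma}p)$. Thus $W=W_1$ has the stated probabilities.

*Interpolation.* Independently of $W_t$, let $H_t=\mathbb H_F(n,1-e^{-(1-t)\nu})$, and put $\Pi(H_t)=\bigcup_{B\in H_t}\Pi(B)$. For increasing $\psi:2^{\mathcal X}\to\{0,1\}$, define
$$\psi_t(S)=\mathbb E\psi(S\cup\Pi(H_t)),\qquad\Psi(t)=\mathbb E\psi_t(W_t).$$
Then $\Psi(0)\ge\mathbb E\psi(\Pi(H_0))$ and $\Psi(1)=\mathbb E\psi(W)$. By Strassen's theorem, it suffices to prove $\Psi'(t)\ge-o(1)$ uniformly in $t$ and $\psi$.

Write $\nabla_X\psi_t(S)=\psi_t(S\cup\{X\})-\psi_t(S)\in[0,1]$. Differentiating gives
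$$\Psi'(t)=\sum_Xd_X\,\mathbb E\nabla_X\psi_t(W_t)-\nu\sum_B\mathbb E\big[\psi_t(W_t\cup\Pi(B))-\psi_t(W_t)\big].$$
In the last bracket, add the parts of $B$ one at a time. For fixed $P$, the family $W_t\cup P$ has the law of $W_t$ conditioned on containing $P$. Writing $y(P)=\prod_{X\in P}y_X$, we obtain
$$
\Psi'(t)=\sum_X\mathbb E\big[\nabla_X\psi_t(W_t)(d_X-N_X)\big],\qquad
N_X=\nu\sum_{B:\,X\in\Pi(B)}\frac{\mathbf 1\{P(B,X)\subseteq W_t\}}{y(P(B,X))}. \tag{3.1}
$$

*The upper tail of $N_X$.* Let $k=\lceil\epsilon^{-2}\rceil$. With $P_i=P(B_i,X)$ and $I_i=P_i\cap\bigcup_{j<i}P_j$, we have
$$\mathbb EN_X^k=\sum_{B_1,\dots,B_k}\ \prod_{i=1}^k\frac{\nu}{y(I_i)}.$$
Fix $B_1,\dots,B_{i-1}$ and sum the $i$th factor over $B_i$. The terms with $I_i=\emptyset$ contribute at most $\nu m_X$.

There are at most $(ks)^s$ possible nonempty sets $I_i$. For each of them, $B_i$ contains the non-leading graph $A=X\cup\bigcup I_i$. This leaves $O(n^{r-v(A)})$ choices for $B_i$, and $y(I_i)=\Omega(\epsilon^sp^{|A|-|X|})$. Since $\nu=O(n^{\sigma_0-r})$, (2.1) bounds the total contribution of these terms by
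$$O(k^s\epsilon^{-s}n^{-\gamma})p^{|X|}=O(\epsilon^s)p^{|X|}\le\tfrac12\epsilon p^{|X|}.$$
Consequently $\mathbb EN_X^k\le(d_X/(1+\epsilon))^k$. Using $(x-1)_+\le x^k$ for $x\ge0$, we get
$$\mathbb E(N_X-d_X)_+\le d_X(1+\epsilon)^{-k}=O(e^{-n^\eta/2}).$$
The size of $\mathcal X$ is polynomial in $n$, so (3.1) gives $\Psi'(t)\ge-o(1)$. ∎

## 4. Comparing polymer models

We begin with an abstract comparison. Let $\mathcal P$ be a set of size $M$, and let $\mathcal K\subseteq2^{\mathcal P}$ be nonempty and closed under taking subsets. For activities $w:\mathcal P\to[0,\infty)$, let $\mu_w$ be the probability measure on $\mathcal K$ with $\mu_w(S)\propto\prod_{C\in S}w(C)$.

Write $S+C$ and $S-C$ for adding and removing an element. For $S\in\mathcal K$, put
$$\mathcal A(S)=\{C\notin S:S+C\in\mathcal K\},\qquad\mathcal B(S,C)=\mathcal A(S)\setminus\mathcal A(S+C)\quad(C\in\mathcal A(S)).$$
Thus $\mathcal B(S,C)$ consists of the elements blocked by adding $C$, including $C$ itself. The next lemma shows that raising all activities increases the measure, provided that little is blocked outside an unlikely event.

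**Lemma 4.1.** *Let $0<\epsilon\le1/2$, $0<w_1\le1$ and $0\le w_0\le(1-\epsilon)w_1$. Let $\mathcal U\subseteq2^{\mathcal P}$ be an increasing family such that*
$$\sum_{D\in\mathcal B(S,C)}w_1(D)\le\epsilon\qquad\text{for all }S\in\mathcal K\setminus\mathcal U,\ C\in\mathcal A(S). \tag{4.1}$$
*Let $Y',Y''$ be independent random sets, each containing every $C$ independently with probability $w_1(C)$. Suppose that $\mathbb P(Y'\cup Y''\in\mathcal U)\le\beta$, where $0<\beta\le1$. Then $S_0\sim\mu_{w_0}$ and $S_1\sim\mu_{w_1}$ can be coupled so that*
$$\mathbb P(S_0\not\subseteq S_1)\le5M^2\beta^{1/4}.$$

*Proof.* Let $w_t=w_0+t(w_1-w_0)$. Fix $t\in(0,1]$, and put
$$w=w_t,\qquad\mu=\mu_w,\qquad h=(w_1-w_0)/w,\qquad f(S)=\sum_{C\in S}h(C).$$
Then $\epsilon\le h\le1/t$ and $wh\le w_1$. For increasing $\psi:\mathcal K\to\{0,1\}$,
$$\frac{d}{dt}\mu_{w_t}(\psi)=\mathrm{Cov}_\mu(\psi,f).$$
Under $\mu$, each $C$ is present with conditional probability at most $w(C)$, given the other elements. Hence $\mu$ is stochastically dominated by the law of $Y''$, and
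$$\mathrm{Cov}_\mu(\psi,f)\ge-\mu(f)\ge-M. \tag{4.2}$$

*The Poisson equation.* Consider the continuous-time chain on $\mathcal K$ that removes each $D\in S$ at rate $1$ and adds each $D\in\mathcal A(S)$ at rate $w(D)$. It is reversible for $\mu$. Let $\mathcal L$ be its generator, let $\zeta=\sqrt\beta$, and define
$$\phi=(\zeta-\mathcal L)^{-1}f,\qquad g_C(S)=\phi(S+C)-\phi(S)\quad(C\in\mathcal A(S)).$$
Since $0\le f\le M/t$, we have $0\le\phi\le M/(t\zeta)$.

Let $\mathcal L_C$ be the generator of the chain restricted to $\{S:C\in\mathcal A(S)\}$. Comparing the transitions from $S+C$ with those from $S$ gives
$$\mathcal L\phi(S+C)-\mathcal L\phi(S)=\mathcal L_Cg_C(S)-g_C(S)-\sum_{D\in\mathcal B(S,C)}w(D)g_D(S).$$
Therefore
$$(1+\zeta-\mathcal L_C)g_C(S)=h(C)-\sum_{D\in\mathcal B(S,C)}w(D)g_D(S). \tag{4.3}$$

*The increments are almost nonnegative.* Define
$$u(S)=\max_{C\in\mathcal A(S)}\mathrm{dist}\big(g_C(S),[0,h(C)]\big),\qquad\Lambda=\frac{M^2}{t\zeta},$$
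where an empty maximum is zero. Suppose that $S\notin\mathcal U$, and replace each $g_D(S)$ in the sum in (4.3) by the nearest point of $[0,h(D)]$. By (4.1), the sum changes by at most $u(S)/2$, and then lies in $[0,\epsilon]\subseteq[0,h(C)]$. For arbitrary $S$, the sum has absolute value at most $\Lambda$. So the right side of (4.3) is always within $u(S)/2+\Lambda\mathbf 1_{\mathcal U}(S)$ of $[0,h(C)]$.

The operator $R_C=(1+\zeta)(1+\zeta-\mathcal L_C)^{-1}$ is the Markov kernel that runs the restricted chain for an independent exponential time of rate $1+\zeta$. The distance to $[0,h(C)]$ is convex and vanishes at zero. Jensen's inequality thus gives
$$\mathrm{dist}\big(g_C,[0,h(C)]\big)\le R_C\big(u/2+\Lambda\mathbf 1_{\mathcal U}\big). \tag{4.4}$$

Let $R$ be the corresponding kernel for the chain on $2^{\mathcal P}$ in which no addition is blocked. Coupling the chains with common clocks shows that, for increasing $\chi$, the function $R\chi$ is increasing and $R_C\chi\le R\chi$. So if $u\le\chi$ with $\chi\ge0$ increasing, then (4.4) gives $u\le R(\chi/2+\Lambda\mathbf 1_{\mathcal U})$. Iterating from a constant function yields
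$$u\le\Lambda\sum_{j\ge1}2^{1-j}R^j\mathbf 1_{\mathcal U}.$$
At every time, the unconstrained chain started at $S$ is stochastically dominated by $S\cup Y'$. Hence
$$u(S)\le2\Lambda V(S),\qquad\text{where }V(S)=\mathbb P(S\cup Y'\in\mathcal U). \tag{4.5}$$
The function $V$ is increasing, and $\mu(V)\le\beta$.

*The covariance.* Since $f=\zeta\phi-\mathcal L\phi$, reversibility gives
$$\mathrm{Cov}_\mu(\psi,f)=\zeta\,\mathrm{Cov}_\mu(\psi,\phi)+\sum_S\mu(S)\sum_{C\in\mathcal A(S)}w(C)\big(\psi(S+C)-\psi(S)\big)g_C(S).$$
By (4.5), the double sum is at least $-2M\Lambda\beta$. Building $S$ one element at a time and using (4.5) again gives
$$|\phi(S)-\phi(\emptyset)|\le M/t+2M\Lambda V(S).$$
Thus $|\mathrm{Cov}_\mu(\psi,\phi)|\le M/t+2M\Lambda\beta$, and
$$\mathrm{Cov}_\mu(\psi,f)\ge-\zeta M/t-4M\Lambda\beta\ge-5M^3\sqrt\beta/t.$$
Taking the geometric mean of this bound and (4.2), we obtain $\mathrm{Cov}_\mu(\psi,f)\ge-\sqrt5M^2\beta^{1/4}t^{-1/2}$. Integrate over $t$ and apply Strassen's theorem. ∎

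We now apply the lemma to clusters.

**Proposition 4.2.** *Suppose that $s_0\ge2$ and $0<p=O(n^{-\alpha})$. Let $W\subseteq\mathcal X$ contain each $X$ independently with probability $y_X$, where*
$$y_X\le(1-n^{-\eta/2})\theta^*a(X)p^{s_0}\ \text{ for tiles},\qquad y_X=O(n^{-\eta}p)\ \text{ for single edges}.$$
*Then $\bigcup W\preceq\mathbb G(n,p)$.*

*Proof.* Let $\mathcal P$ be the set of $\alpha$-sparse polymers in $K_n$. By Lemma 2.5(b), they have at most $L$ edges, so $M=|\mathcal P|$ is polynomial in $n$. Uniformly over nonempty $A\subseteq K_n$,
$$\sum_{\text{tiles }X\supsetneq A}p^{s_0-|A|}=O(n^{-\gamma}),\qquad\sum_{C\in\mathcal P,\ C\supseteq A}p^{|C|}=O(p^{|A|}). \tag{4.6}$$
Indeed, each sum involves boundedly many isomorphism types, and a type $C$ has $O(n^{v(C)-v(A)})$ copies containing $A$. Now use (2.1) for the first sum and Lemma 2.5(a) for the second.

By (4.6) and Lemma 2.2, each $J$ with at most $L$ edges lies in $\bigcup W$ with probability $O(p^{|J|})$. So whp neither $\bigcup W$ nor $\mathbb G(n,p)$ contains such a graph with $\sigma(J)<0$. By Lemma 2.5(b), whp all their clusters belong to $\mathcal P$. We may condition each graph on this event.

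*The two sets of activities.* Let $\mathcal K$ consist of those $S\subseteq\mathcal P$ whose members are edge-disjoint and for which every tile in $\bigcup S$ lies in a single member. This family is closed under taking subsets. Its members are exactly the cluster sets of the graphs whose clusters all lie in $\mathcal P$.

Each member of $W$ lies in one cluster of $\bigcup W$. Therefore the cluster sets of the conditioned graphs $\bigcup W$ and $\mathbb G(n,p)$ have laws $\mu_{w_0}$ and $\mu_{w_1}$, where
$$w_0(C)=\sum_{\mathcal H\subseteq\mathcal X:\ \bigcup\mathcal H=C}\ \prod_{X\in\mathcal H}\frac{y_X}{1-y_X},\qquad w_1(C)=\Big(\frac p{1-p}\Big)^{|C|}.$$
The sum for $w_0(C)$ has boundedly many terms. By (1.1), $(\theta^*)^{|C|/s_0}Z(C)\le1$, so the partitions into tiles contribute at most $(1-n^{-\eta/2}+O(p))p^{|C|}$. Every other family contains a single edge or two overlapping tiles, and contributes $O(n^{-\eta}p^{|C|})$. Hence $w_0\le(1-\epsilon)w_1$ with $\epsilon=\frac12n^{-\eta/2}$.

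*Blocking.* For an edge $e$ and a graph $T$, define
$$Q_e(T)=\sum_{\text{tiles }X}\ \sum_{A:\ e\in A\subsetneq X}p^{s_0-|A|}\,\mathbf 1\{A\subseteq T\}.$$
Let $\mathcal U$ consist of all $S\subseteq\mathcal P$ such that $Q_e(C\cup\bigcup S)>n^{-\eta}$ for some $C\in\mathcal P$ and $e\in C$. This family is increasing.

Let $S\in\mathcal K$, $C\in\mathcal A(S)$ and $T=C\cup\bigcup S$. Suppose that $D\in\mathcal B(S,C)$ is edge-disjoint from $C$. Then some tile $X\subseteq T\cup D$ lies in no single member of $S+C+D$. Both $S+C$ and $S+D$ belong to $\mathcal K$, so $X$ has an edge in each of $C$ and $D$. Moreover, $D$ contains the nonempty graph $X\setminus T$. Applying the second bound in (4.6) to these polymers, and to those that share an edge with $C$, we find
$$\sum_{D\in\mathcal B(S,C)}w_1(D)=O\Big(p+\sum_{e\in C}Q_e(T)\Big).$$
For $S\notin\mathcal U$, this is $O(n^{-\eta})\le\epsilon$. So (4.1) holds.

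*The exceptional event.* Let $Y=Y'\cup Y''$ be as in Lemma 4.1. Lemma 2.2 applies to $Y$ by (4.6). Fix $C\in\mathcal P$, $e\in C$ and an integer $k\ge1$. Expanding the $k$th power, and writing $T_i=C\cup A_1\cup\dots\cup A_i$, gives
$$
\mathbb EQ_e\Big(C\cup\bigcup Y\Big)^k
\le O_k(1)\sum_{(X_i,A_i)_{i\le k}}p^{|T_k\setminus C|}\prod_{i=1}^kp^{s_0-|A_i|}
=O_k(1)\sum_{(X_i,A_i)_{i\le k}}\ \prod_{i=1}^kp^{s_0-|A_i\cap T_{i-1}|}.
$$
Given $T_{i-1}$, there are $O_k(1)$ choices for $A_i\cap T_{i-1}$. Each contains $e$ and is a proper subgraph of $X_i$. Given $X_i$, there are $O(1)$ choices for $A_i$. The first bound in (4.6) therefore shows that the moment is $O_k(n^{-\gamma k})$.

Markov's inequality and a union bound over $C$ and $e$ give $\mathbb P(Y\in\mathcal U)=O_k(Mn^{-(\gamma-\eta)k})$. For a large fixed $k$, the error in Lemma 4.1 is thus $o(1)$. Inclusion of the cluster sets implies inclusion of the graphs. ∎

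## 5. Proof of Theorem 1.2

The infimum is attained by Lemma 2.5(c).

For (i), take $\delta=\eta/3$. By monotonicity we may assume that $q=(1-n^{-\delta})q^*$. Let $W$ be the family from Proposition 3.1. If $s_0\ge2$, it satisfies the hypotheses of Proposition 4.2, and composing the two couplings gives the embedding. If $s_0=1$, then $Z(J)=a(K_2)^{|J|}$, so $\theta^*=1/a(K_2)$. In this case $W$ consists of independent edges, each of probability at most $p$, and again we are done.

For (ii), we may assume that $q=(1+\varepsilon)q^*$. Apply Lemma 2.3 to a graph $J$ attaining the infimum. The first condition in (2.3) holds because $\sigma_0$ is the minimum of $\sigma$. The second holds because $J$ is $\alpha$-sparse. ∎

**Example 5.1.** Let $F$ be the path with two edges. For $0<\alpha<1$, single edges are leading and $q^*=p/(2n)$.

For $1<\alpha<3/2$, the graph $F$ is leading. The connected $\alpha$-sparse graphs are the trees with at most $1/(\alpha-1)$ edges. A tree with $2j$ edges has at most $(2j-1)!!$ partitions into copies of $F$, with equality for the star. Hence
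$$\theta^*(F,\alpha)=\big((2j-1)!!\big)^{-1/j},\qquad j=\Big\lfloor\frac1{2(\alpha-1)}\Big\rfloor.$$

At the irregular exponent $\alpha=1$, no positive constant works. For $q=\theta n^{-2}$, the numbers of $F$-edges centered at the different vertices are independent binomials with mean tending to $\theta/2$. Whp their maximum is $(1+o(1))\log n/\log\log n$, and the paths at the first vertex attaining it are edge-disjoint. The degree of this vertex is then asymptotically at least twice the maximum degree of $\mathbb G(n,c/n)$.

## 6. Proofs of Theorem 1.1 and Proposition 1.3

*Proof of Theorem 1.1.* Let $\alpha_1=1/d_1(F)$. At this exponent, $\sigma(F)=1$ and $\sigma(A)>1$ for $\emptyset\ne A\subsetneq F$. So $\alpha_1$ is regular, and $F$ is the only leading subgraph. Set $\theta_F=\theta^*(F,\alpha_1)$. Taking $J=F$ shows that $\theta_F\le1$.

For small $\varepsilon$, the graph $F$ is still the only leading subgraph at $\alpha_2=\alpha_1-\varepsilon$, with $\gamma$ and $L$ independent of $\varepsilon$. After decreasing $\varepsilon$, the same graphs with at most $L$ edges are sparse at the two exponents. Hence $\theta^*(F,\alpha_2)=\theta_F$.

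Part (i) follows from Proposition 4.2 at $\alpha_2$, with $W=\mathbb H_F(n,q)$. Part (ii) follows from Lemma 2.3, applied to a minimizer at $\alpha_1$. The upper and lower bounds on $p$ give the two conditions in (2.3).

For (iii), work at $\alpha_1$. The graph $F$ is 2-connected. Otherwise it splits into two nonempty parts $A,A'$ with at most one common vertex, and $\sigma(F)\ge\sigma(A)+\sigma(A')-1>1$.

*Graphs with a non-adjacent separating pair.* Let $u,v$ be such a pair. Write $F=A\cup A'$, where $A$ and $A'$ have only the vertices $u,v$ in common and each has a further vertex. Glue two copies $A_1\cup A_1'$ and $A_2\cup A_2'$ of $F$ along $u,v$ to obtain $J$. The two copies are edge-disjoint because $uv\notin F$.

The graph $J$ is $\alpha_1$-sparse, since a subgraph with edges in both copies has $\sigma\ge1+1-2=0$. It has a second partition, into $A_1\cup A_2'$ and $A_2\cup A_1'$. Thus $\theta_F\le1/\sqrt2$.

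For an even cycle, choosing $u,v$ antipodal gives three partitions. For $K_{2,t}$, choosing the class of size two gives $J=K_{2,2t}$, which has $\frac12\binom{2t}t$ partitions. This proves all the upper bounds in (iii).

*The shape of a minimizer.* Let $J$ be an $\alpha_1$-sparse polymer with a partition into copies $B_1,\dots,B_k$ of $F$, where $k\ge2$. Then $J$ is 2-connected and $v(J)\ge k(r-1)$.

The incidence graph between the $B_i$ and the vertices of $J$ is connected. It has $kr$ edges and at least $kr$ nodes, so it has at most one cycle. By 2-connectivity, each $B_i$ has at least two vertices shared with other copies. Deleting the unshared vertices therefore leaves a connected graph of minimum degree at least two, which must be a cycle.

So, in a suitable cyclic order, $B_i$ and $B_{i+1}$ share a vertex $u_i$, the $u_i$ are distinct, and there are no other shared vertices. Every cycle of $J$ either lies in one $B_i$ or *goes round*, using a path from $u_{i-1}$ to $u_i$ in each $B_i$.

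*Graphs with no non-adjacent separating pair.* We show that $Z(J)=1$, which gives $\theta_F=1$.

Suppose that $k=2$. In any partition, one of the two copies, say $B$, avoids the edge $u_1u_2$. If $B$ had a vertex outside $B_1$ and a vertex outside $B_2$, then $u_1,u_2$ would be a non-adjacent separating pair of $B$. So $V(B)=V(B_i)$ for some $i$. As $B$ avoids $u_1u_2$, it follows that $B=B_i$, and the partition is the original one.

Suppose that $k\ge3$, and let $B\subseteq J$ be a copy of $F$ other than the $B_i$. Any two edges of $B$ lie on a common cycle, so $B$ contains a cycle that goes round. The path of this cycle in $B_2$ is either the edge $u_1u_2$, or has an inner vertex that $u_1,u_2$ separate from $u_3$. In both cases $u_1u_2\in B$. A partition can therefore contain at most one such $B$. But $B$ shares an edge with every $B_i$, so a partition containing $B$ would have no other member. This is impossible.

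*Cycles.* Let $F=C_\ell$. A second partition of $J$ must contain a cycle that goes round. The complement of this cycle is a single cycle, so $k=2$. Then $J$ consists of four internally disjoint paths between $u_1$ and $u_2$, and these can be paired in three ways. All three pairings give copies of $C_\ell$ only if every path has length $\ell/2$. Hence $Z(J)\le3$, and $Z(J)\le2$ when $\ell$ is odd. These bounds match the constructions above. ∎

*Proof of Proposition 1.3.* (i) We use Riordan's estimate [11, Section 3], but only in expectation. Here $\alpha$ is regular, and we take $\gamma$ as in (2.1). Write $G=\mathbb G(n,p)$ and $q=p^s$, and list the copies of $F$ in $K_n$ as $B_1,B_2,\dots$. Put
$$I_j=\mathbf 1\{B_j\subseteq G\},\qquad\pi_j=\mathbb E(I_j\mid I_1,\dots,I_{j-1}).$$
With independent uniform variables $U_j$, generate $I_j=\mathbf 1\{U_j\le\pi_j\}$, and make $B_j$ an $F$-edge when $U_j\le q$. Then sample $G$ given all the $I_j$. Since $\mathbb E\pi_j=q$, the two decisions at step $j$ differ with probability
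$$\mathbb E|\pi_j-q|=2\,\mathbb E(q-\pi_j)_+.$$

Let $T$ be the union of the earlier copies found in $G$, and let $\mathbb P_T$ be the law of $G$ given $T\subseteq G$. The remaining information is $E_0\cap E_1$. Here $E_0$ records the absent earlier copies that are edge-disjoint from $B_j$, and $E_1$ records the other absent ones. Both events are decreasing, and $E_0$ is independent of $I_j$ under $\mathbb P_T$. Harris's inequality [6] gives
$$\pi_j\ge\mathbb P_T(I_j=1,E_1\mid E_0)\ge\mathbb P_T(I_j=1)-\mathbb P_T(I_j=1,E_1^c)\ge p^{|B_j\setminus T|}(1-Q),$$
where
$$Q=\sum_{i<j:\ B_i\cap B_j\ne\emptyset}p^{|B_i\setminus(B_j\cup T)|}.$$
Hence $(q-\pi_j)_+\le qQ$. As $T\subseteq G$, the $i$th term of $Q$ has expectation at most $(2p)^{|B_i\setminus B_j|}$. So $\mathbb EQ=O(n^{-\gamma})$ by (4.6). Summing over $j$ proves (i).

(ii) Let $A\subsetneq F$ be leading. Let $N_A$ be its number of copies in $K_n$, and let $m$ be the number of copies of $F$ containing a given one. Then
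$$\lambda:=mp^{s-|A|}=\Theta(n^{\sigma(F)-\sigma(A)})=\Omega(1).$$
Let $N$ count the copies of $A$ that lie in some copy of $F$ in $G$. By Harris's inequality,
$$\mathbb EN\le N_Ap^{|A|}\big(1-(1-p^{s-|A|})^m\big)=N_Ap^{|A|}\big(1-e^{-\lambda}+o(1)\big). \tag{6.1}$$

Suppose that a coupling as in (ii) exists. Keep each $F$-edge independently with probability $\min(1,2/\lambda)$. This gives $\mathbb H_F(n,q')$, where
$$mq'=\min(\lambda,2)p^{|A|},\qquad n^rq'=\Theta(n^{\sigma(A)})\to\infty,\qquad n^{r-2}q'=O(p).$$
The number of retained $F$-edges is concentrated about its mean. By Markov's inequality, whp all but an $o(1)$ fraction of them lie in $G$ and share no edge with another retained $F$-edge. So whp
$$N\ge(1-o(1))N_Amq'=(1-o(1))N_Ap^{|A|}\min(\lambda,2).$$
Since $\lambda=\Omega(1)$, the difference $\min(\lambda,2)-(1-e^{-\lambda})$ is bounded away from zero. This contradicts (6.1). ∎
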